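# Simultaneous compact descriptions for spanning tree problems with linearised monomials

Claude

*Autonomous unpublished manuscript*

**Keywords:** Polyhedral combinatorics; Extended formulation; Spanning tree problem; Polynomial zero–one problem

**Abstract.** Fischer and Fischer, and independently Buchheim and Klein, described the spanning tree polytope with one linearised quadratic term by exponentially many inequalities. We show that two inequalities per term, added to Martin's extended formulation and the standard linearisation, give one system that is exact for each single term. For all products in a complete graph its size is optimal up to a constant factor. We then determine the monomials that, in every connected graph, admit such a description using only Martin's variables on their own nodes. They are the forests with at most two components, and those with three components one of which is a single edge. For every other forest these variables bound the product within a factor of 5. Finally, any fixed family of monomials increases the extension complexity of the spanning tree polytope only by an additive term linear in the number of edges.

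## 1. Introduction and models

Let $G=(V,E)$ be a connected simple graph with $n\ge 3$ nodes and $m$ edges. For $\emptyset\ne S\subseteq V$ let $E(S)$ be the set of edges inside $S$, and put $\sigma_x(S):=|S|-1-x(E(S))$. By a theorem of Edmonds [6], the convex hull $P(G)$ of the incidence vectors of spanning trees is given by

$$x(E)=n-1,\qquad x\ge0,\qquad \sigma_x(S)\ge0,\quad \emptyset\ne S\subseteq V. \tag{1}$$

We identify a *monomial* with its edge set $F$, $|F|\ge2$. A family $\mathcal F$ of monomials leads to the problem

$$\begin{aligned}&\text{minimise}&&\sum_{e\in E}q_ex_e+\sum_{F\in\mathcal F}q_F\prod_{e\in F}x_e\\&\text{subject to}&&x\in P(G)\cap\{0,1\}^E,\end{aligned}$$

which is NP-hard already in the quadratic case [2]. Replace each product by a variable $y_F$, and let $P(G,\mathcal F)$ be the convex hull of the points $(x,y)$ that belong to spanning trees. For one monomial we write $P(G,F)$. The standard linearisation is

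$$0\le y_F\le x_e,\quad e\in F,\qquad\quad y_F\ge x(F)-|F|+1. \tag{2}$$

Fischer and Fischer [7] and Buchheim and Klein [4] proved that $P(G,\{e,f\})$ is described by (1), (2) and

$$y_{ef}\le\sigma_x(S)+\sigma_x(S') \tag{3}$$

for all disjoint $S,S'$ that are joined by both $e$ and $f$. Fischer, Fischer and McCormick generalised this to matroids, first for nested monomials [8] and then for all monomials on a given set of elements [9]. The latter result gives rise to a hierarchy of relaxations.

These descriptions are meant to be applied to many terms at once, but every term brings its own exponential family of inequalities. Polynomial size can be reached with Martin's formulation [10] of $P(G)$. For each *root* $r\in V$ it has variables $z^r_{uv}$ on the $2m$ arcs obtained by directing the edges, and it reads

$$z^r\ge0,\qquad z^r_{uv}+z^r_{vu}=x_{uv},\quad uv\in E,\qquad \sum_{v:\,uv\in E}z^r_{uv}=\begin{cases}1,&u\ne r,\\0,&u=r.\end{cases} \tag{4}$$

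Disjunctive programming [3] and the reformulation-linearisation technique [15] obtain exactness for a product by taking a copy of (4) for each value of one factor. For all products in $K_n$ this uses $\Theta(n^5)$ inequalities. Reformulation-linearisation bounds for the quadratic spanning tree problem are studied in [12,16], and Sotirov and Verchère [16] base their relaxations on an extended formulation of $P(G)$.

In this article we show that no copies are needed. For a pair of edges $e=uv$, $f=u'v'$, adjacent or not, consider

$$y_{ef}\le z^u_{u'v'}+z^v_{v'u'},\qquad y_{ef}\le z^u_{v'u'}+z^v_{u'v'}. \tag{5}$$

Our results are the following.

* For any set $\mathcal F$ of pairs, the system (2), (4), (5) projects onto $P(G,\{e,f\})$ for every $\{e,f\}\in\mathcal F$ (Theorem 5). All pairs share the same $z$, and $2nm+5|\mathcal F|$ inequalities suffice. For all pairs in $K_n$ this is $O(n^4)$, which is optimal (Remark 16). The system can be strictly stronger than all inequalities (1)–(3) together (Remark 6).
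* Call a forest *narrow* if it has at most two components, or three components one of which is a single edge. All forests with at most three edges are narrow. The result extends to every narrow monomial $F$, with $O(|F|^4)$ inequalities that involve only those variables of (4) whose indices are nodes of $F$. For arbitrary forests the same construction has size independent of $G$ and overestimates $y_F$ by a factor of at most 5 (Theorem 10).
* If a forest $F$ is not narrow, no constraints on these variables are exact in large complete graphs (Theorem 11).
* For a bounded number of monomials of bounded degree, the joint hull $P(G,\mathcal F)$ is obtained from any formulation of $P(G)$ by adding $O(m)$ variables and inequalities (Theorem 13). For fixed $k$, the polytopes of [9] for all sets of $k$ edges are implied by one system with $O(m^k)$ inequalities (Corollary 15).

In Theorems 5 and 10 exactness refers to each monomial separately. It does not refer to the joint hull, over which optimisation is NP-hard in general.

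## 2. Notation and previous results

We put $[k]:=\{1,\dots,k\}$. The *size* of a system is its number of inequalities, and $\operatorname{xc}(P)$ is the least size of a system that projects onto $P$. The set of arcs leaving $S$ is $\delta^+(S)$. An arc $(u,v)$ *points to* $r$ in a tree $T$ if $uv\in T$ and $r$ lies in the component of $T-uv$ containing $v$. The *cyclomatic number* of a multigraph is its number of edges minus its number of nodes plus its number of components.

Let $\operatorname{rk}$ be the rank function of the graphic matroid of $G$. For a submodular function $g$ on the subsets of a set $U$ with $g(\emptyset)=0$ let
$$B(g):=\{x\in\mathbb R^U: x(X)\le g(X)\text{ for }X\subseteq U,\ x(U)=g(U)\}.$$

**Lemma 1** ([5,6], see [14, Chapters 40 and 44]).

1. *For such functions $g_s$ and numbers $\lambda_s\ge0$ we have $B(\sum_s\lambda_sg_s)=\sum_s\lambda_sB(g_s)$.*
2. *$P(G)=B(\operatorname{rk})$. The spanning trees containing a forest $F$ have convex hull $B(\operatorname{rk}_F)$, where $\operatorname{rk}_F(X):=\operatorname{rk}(X\cup F)-|F\setminus X|$ is again a matroid rank function.*
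3. *Adjacent vertices of $P(G)$ differ by the exchange of one edge.*

**Lemma 2** ([10]). *If $(x,z^r)$ satisfies (4) for a root $r$, then $x\ge0$, $x(E)=n-1$ and*
$$\sigma_x(S)=z^r(\delta^+(S)),\qquad r\in S\subseteq V. \tag{6}$$
*Hence (4) for all roots implies $x\in P(G)$. If $x$ is the incidence vector of a spanning tree, the unique solution $z^r$ is the incidence vector of the arcs pointing to $r$.*

**Proof.** Adding the last equations of (4) over $u\in S$ gives (6), and $S=V$ gives $x(E)=n-1$. For a tree $T$ the stated vector is feasible. Uniqueness follows by applying (6), for each $e\in T$, to the component of $T-e$ that contains $r$. □

A monomial containing a cycle vanishes on all trees. So until the end of Section 4, $F$ denotes a forest with $d\ge2$ edges, node set $R$ and components $F_1,\dots,F_c$, each having at least one edge.

For a partition $\pi$ of $V$ let $F/\pi$ be the multigraph whose nodes are the parts and whose edges are the edges of $F$ between different parts. Let $\nu(\pi)$ be its cyclomatic number. The next lemma is a graphic form of the one-monomial case of [8]. We include a proof of the form we need.

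**Lemma 3** ([8]). *$P(G,F)$ is described by (1), (2) and*
$$\sum_{S\in\pi}\sigma_x(S)\ge\nu(\pi)\,y_F\qquad\text{for all partitions }\pi\text{ of }V. \tag{7}$$

**Proof.** For a spanning tree $T$, the left-hand side of (7) equals the cyclomatic number of $T/\pi$. This is nonnegative, and it is at least $\nu(\pi)$ if $F\subseteq T$. So (7) is valid.

Conversely, let $(x,y)$ satisfy (1), (2) and (7). Then $0\le y\le1$. Given $X\subseteq E$, let $\pi$ consist of the components of $(V,X)$, and let $F^\circ$ be the set of edges of $F\setminus X$ inside parts. Then $\operatorname{rk}(X)=n-|\pi|$ and $\operatorname{rk}_F(X)=n-|\pi|-\nu(\pi)-|F^\circ|$. Hence
$$x(X)\le n-|\pi|-\sum_{S\in\pi}\sigma_x(S)-x(F^\circ)\le y\operatorname{rk}_F(X)+(1-y)\operatorname{rk}(X),$$
with equality for $X=E$. By Lemma 1, $x=yx^1+(1-y)x^0$, where $x^0\in P(G)$ and $x^1$ is a convex combination of trees containing $F$.

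If $y=1$ we are done. Otherwise (2) gives $x^0(F)\le d-1$. Along an edge of $P(G)$ the value $x(F)$ changes by at most one, so $P(G)\cap\{x:x(F)\le d-1\}$ is integral. Thus $x^0$ is a convex combination of trees not containing $F$. □

**Remark 4.** For $F=\{e,f\}$ we have $\nu(\pi)=1$ if $e$ and $f$ join the same two parts, and $\nu(\pi)=0$ otherwise. In the presence of (1), the inequalities (7) then reduce to (3).

## 3. Complete description

We treat quadratic terms first and then pass to higher degree.

**Theorem 5.** *Let $\mathcal F$ be any set of pairs of edges. Impose (4) for all roots, and (2) and (5) for all pairs in $\mathcal F$. Every spanning tree yields a solution, and for each $\{e,f\}\in\mathcal F$ the projection onto $(x,y_{ef})$ equals $P(G,\{e,f\})$. The system can be written with $2nm+5|\mathcal F|$ inequalities.*

**Proof.** If a tree contains $e=uv$ and $f$, then the same arc of $f$ points to $u$ and to $v$. So both right-hand sides in (5) equal 1. For all other trees $y_{ef}=0$. This proves validity.

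Every solution has $x\in P(G)$ by Lemma 2. Let $S,S'$ be as in (3), with $u\in S$ and $v\in S'$. If $u'\in S$ and $v'\in S'$, then (6) gives
$$\sigma_x(S)+\sigma_x(S')=z^u(\delta^+(S))+z^v(\delta^+(S'))\ge z^u_{u'v'}+z^v_{v'u'}\ge y_{ef}.$$
If $v'\in S$ and $u'\in S'$, use the second inequality of (5) instead. Lemma 3 and Remark 4 give the projection. Finally, the sum of the inequalities (5) is $2y_{ef}\le2x_f$, so one of the four inequalities (2) can be dropped. □

**Remark 6.** Sharing $z$ also strengthens the relaxation. In $K_n$, $n\ge5$, let $\mathcal F$ consist of all pairs of edges at a node $v$. Put $x_e=\xi:=1/(n-2)$ on these edges, and let $x$ be constant on the others with $x(E)=n-1$. This point is a symmetric mixture of trees in which $v$ has degree one or two, so $x\in P(K_n)$.

We have $\sigma_x(V\setminus\{v\})=\xi$. Every smaller set $S\subseteq V\setminus\{v\}$ with $j\ge2$ nodes has $\sigma_x(S)\ge(j-1)(n-1-j)/(n-1)\ge\xi$. So (1)–(3) allow $y_{ef}=\xi$ for all $\binom{n-1}2$ pairs at once. In contrast, (5) and (6) give
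$$\sum_{\{e,f\}\in\mathcal F}y_{ef}\le\sum_{u\ne v}\sum_{w\ne v}z^u_{wv}=(n-1)\xi,$$
which is smaller by the factor $(n-2)/2$.

For a general forest $F$ we record how its components face each other. A *pattern* is a family $\omega=(w_{jl})$ of nodes $w_{jl}\in V(F_j)$, for distinct $j,l\in[c]$, with the following property.

> (P) Among any three distinct indices there is at most one index $j$ with $w_{jl}\ne w_{jl'}$, where $l,l'$ are the other two.

Let $\Omega$ be the set of patterns. It depends on $F$ alone. It has one element if $c=1$, and $O(d^4)$ elements if $c\le3$.

Let $r\in V(F_l)$. An arc of $F_j$ *points to $r$ under $\omega$* if, within the tree $F_j$, it points to $w_{jl}$ (for $j\ne l$) or to $r$ (for $j=l$). With new variables $\eta_\omega$, $\omega\in\Omega$, we require

$$\eta\ge0,\qquad\sum_{\omega\in\Omega}\eta_\omega=y_F,\qquad \sum_{\omega:\ a\text{ points to }r\text{ under }\omega}\eta_\omega\le z^r_a \tag{8}$$

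for all $r\in R$ and all $2d$ arcs $a$ of $F$.

These constraints are valid. For a tree not containing $F$ take $\eta=0$. For a tree $T\supseteq F$ let $w_{jl}$ be the node of $F_j$ nearest to $F_l$ in $T$, and contract each component of $F$. If $w_{jl}\ne w_{jl'}$, then $j$ lies between $l$ and $l'$ in the contracted tree. At most one of three nodes lies between the other two, so (P) holds. Giving weight 1 to this pattern satisfies (8).

Now fix a partition $\pi$. For a part $S$ meeting $R$ let
$$J(S):=\{j:S\cap V(F_j)\ne\emptyset\}$$
be its *type*. Let $\kappa_j(S)$ be the number of components of the subgraph of $F_j$ induced by $S\cap V(F_j)$, and put $\kappa(S):=\sum_{j\in J(S)}(\kappa_j(S)-1)$. Let $H$ be the bipartite graph that joins each such part $S$ to the indices in $J(S)$, and let $\beta$ be its cyclomatic number. Unspecified sums over $S$ run over the parts meeting $R$.

Exactly $\sum_S\sum_j\kappa_j(S)-c$ edges of $F$ join different parts. Moreover, $H$ has as many components as $F/\pi$ restricted to the parts meeting $R$. Therefore
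$$\nu(\pi)=\beta+\sum_S\kappa(S). \tag{9}$$

A *weighting* $\mu$ assigns to each part $S$ meeting $R$ a probability distribution $\mu_S$ on $J(S)$. It describes a random choice of the root in (6). Define
$$\gamma_\omega(S,l):=|\{j\in J(S)\setminus\{l\}:w_{jl}\notin S\}|,\qquad\Gamma_\omega(\mu):=\sum_S\sum_{l\in J(S)}\mu_S(l)\,\gamma_\omega(S,l).$$

**Lemma 7.** *Let $0<\theta\le1$, and suppose that some weighting satisfies $\Gamma_\omega(\mu)\ge\theta\beta$ for all $\omega\in\Omega$. Then (4) for all roots and (8) imply $\sum_{S\in\pi}\sigma_x(S)\ge\theta\,\nu(\pi)\,y_F$.*

**Proof.** Direct $F_j$ towards one of its nodes $w$, and consider the $\kappa_j(S)$ components induced by $S$. A component containing $w$ is left by no arc, and every other one is left by exactly one arc. So for $r\in S\cap V(F_l)$, exactly $\kappa(S)+\gamma_\omega(S,l)$ arcs of $F$ leave $S$ and point to $r$ under $\omega$. By (6) and (8),
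$$\sigma_x(S)\ge\sum_\omega\eta_\omega\bigl(\kappa(S)+\gamma_\omega(S,l)\bigr),\qquad l\in J(S).$$
Multiply by $\mu_S(l)$, sum over $l$ and $S$, and use (9). The parts not meeting $R$ have $\sigma_x(S)\ge0$. □

**Lemma 8.** *If $F$ is narrow, some weighting satisfies $\Gamma_\omega(\mu)\ge\beta$ for all $\omega\in\Omega$.*

**Proof.** Suppose first that some index $h$ belongs to every type with at least two elements. This is always the case for $c\le2$. For $j\ne h$ let $n_j$ be the number of parts whose type contains $h$ and $j$. Deleting the parts of degree one from $H$ and contracting the edges at $h$ shows that $\beta=\sum_{j\ne h}\max\{n_j-1,0\}$.

Put $\mu_S(h)=1$ whenever $h\in J(S)$. The remaining types have only one element. Since $w_{jh}$ lies in only one part, the index $j$ contributes at least $\max\{n_j-1,0\}$ to $\Gamma_\omega(\mu)$, as required.

If there is no such $h$, then $c=3$ and the types $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ all occur. One component has only two nodes, so the type $\{1,2,3\}$ cannot occur as well. Let $b$ be the number of parts whose type has two elements. Then $\beta=b-2$.

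Choose every $\mu_S$ uniform. Then $\Gamma_\omega(\mu)=\frac12(2b-b')$, where $b'$ counts the ordered pairs $(j,l)$ for which $w_{jl}$ lies in a part of type $\{j,l\}$. By (P), at least two indices $j$ have $w_{jl}=w_{jl'}$. Each of them is the first entry of at most one such pair. So $b'\le4$ and $\Gamma_\omega(\mu)\ge b-2$. □

**Lemma 9.** *For every forest $F$, some weighting satisfies $\Gamma_\omega(\mu)\ge\beta/5$ for all $\omega\in\Omega$.*

**Proof.** Repeatedly delete nodes of degree at most one from $H$. The remaining graph $H'$ still has cyclomatic number $\beta$. For a part $S$ in $H'$ let $\mu_S$ be uniform on its $g_S\ge2$ neighbours in $H'$. Choose the other distributions arbitrarily.

Consider a component of $H'$ with $c_0$ indices, $p_0$ parts and $m_0\ge2c_0$ edges, and put $\beta_0:=m_0-c_0-p_0+1$. It suffices to show that its parts contribute at least $\beta_0/5$ to $\Gamma_\omega(\mu)$.

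Fix an index $h$ of this component. Call a neighbour $j$ of $S$ in $H'$ *open* for $S$ if $j=h$ or $w_{jh}\notin S$, and let $o_S$ be the number of open neighbours. Each $j\ne h$ fails to be open for at most one part. Summing over the parts of the component, we obtain
$$\sum_S(o_S-1)\ge\beta_0,\qquad\sum_S(g_S-2)=m_0-2p_0\le2\beta_0. \tag{10}$$

If $j\ne l$ are both open for $S$, then $w_{jl}\notin S$ or $w_{lj}\notin S$. This is immediate if $h\in\{j,l\}$. Otherwise it holds because (P) gives $w_{jl}=w_{jh}$ or $w_{lj}=w_{lh}$. Writing $o=o_S$ and $g=g_S$, the contribution of $S$ is therefore at least
$$\frac{o(o-1)}{2g}\ge\frac25(o-1)-\frac1{10}(g-2).$$
To check this inequality, multiply the difference of the two sides by $10g$. The result is $(g-2o+1)^2+o^2-o-1$. It is positive for $o\ge2$, and it is nonnegative for $o\in\{0,1\}$ because $g\ge2$. By (10), the total contribution is at least $\frac25\beta_0-\frac15\beta_0=\frac15\beta_0$. □

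**Theorem 10.** *Let $\mathcal F$ be any family of forests. Impose (4) once for all roots, and impose (2) and (8), with separate variables $\eta$, for each $F\in\mathcal F$. Every spanning tree yields a solution, and the following hold for each $F\in\mathcal F$.*

1. *If $F$ is narrow, the projection onto $(x,y_F)$ equals $P(G,F)$, and $F$ contributes $O(|F|^4)$ inequalities.*
2. *In general, for every solution there is $y'\in[y_F/5,\,y_F]$ with $(x,y')\in P(G,F)$. The number of inequalities contributed by $F$ does not depend on $G$.*

**Proof.** Validity was shown after (8). The first statement follows from Lemmas 2, 3, 7 and 8.

For the second put $y':=\max\{y_F/5,\ x(F)-d+1\}$. Then $y'\le y_F$, and $(x,y')$ satisfies (1) and (2). The value $y_F/5$ satisfies (7) by Lemmas 7 and 9. Since $x\in P(G)$, there is some $y^*$ with $(x,y^*)\in P(G,F)$, and $y^*\ge x(F)-d+1$. So the value $x(F)-d+1$ satisfies (7) too. Now apply Lemma 3. □

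We do not claim that the constant 5 is best possible. The next section shows that it cannot be replaced by 1.

## 4. Monomials without a local description

Let $\zeta:=(z^r_{uv})_{r,u,v\in R}$. This vector determines $x_e$ for all $e\in E(R)$. A *local description* of $F$ is a convex set $C$ such that (4) for all roots, together with $(\zeta,y_F)\in C$, projects onto $P(G,F)$. This allows any number of constraints and auxiliary variables, and $C$ may depend on $G$. By Theorem 10, narrow forests always have a local description.

**Theorem 11.** *Let $G=K_n$ with $n\ge|R|+12$. A forest $F$ has a local description if and only if it is narrow.*

**Proof.** Suppose that $F$ is not narrow and has a local description $C$. By the uniqueness in Lemma 2, $C$ contains the point $(\zeta,y_F)$ of every spanning tree. So we may replace $C$ by the convex hull of these points, which is a polytope.

If $c\ge4$, put $k=4$ and $\mathcal J=\{123,124,34\}$, where $123$ stands for $\{1,2,3\}$, and so on. Otherwise $c=3$ and every component has at least three nodes. In that case put $k=3$ and $\mathcal J=\{12,13,23,123\}$. In both cases any two indices of $[k]$ lie in a common member of $\mathcal J$.

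We can choose disjoint sets $S_J$, $J\in\mathcal J$, where $S_J$ consists of one node of $F_j$ for each $j\in J$ and of three nodes outside $R$. We call the latter *hubs*. Complete these sets by singletons to a partition $\pi$. By (9), $\nu(\pi)$ is 2 or 3.

The slack $s:=\sum_{S\in\pi}\sigma_x(S)-\nu(\pi)y_F$ is nonnegative on the solutions of (4) with $(\zeta,y_F)\in C$. By Farkas' lemma there are numbers $\alpha^r_{uv}\ge0$ and an affine function $\Lambda$, nonnegative on $C$, such that every spanning tree satisfies
$$s=\sum_{r,u,v}\alpha^r_{uv}z^r_{uv}+\Lambda(\zeta,y_F). \tag{11}$$
We evaluate (11) on three kinds of trees.

*Step 1: trees in which every part is connected.* Here $\sum_{S\in\pi}\sigma_x(S)=0$. So $s=0$, and all terms on the right of (11) vanish.

One such tree has no edge in $E(R)$. Take a star centred at a hub in each $S_J$, connect the centres, and attach the singletons to one of them. Hence $\Lambda(0,0)=0$.

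Let $r\ne u$. If $u$ and $v$ lie in the same part, there is a tree of this kind in which $u$ is a leaf attached to $v$. If neither $v$ nor $r$ lies in the part of $u$, there is one in which $uv$ is the only edge leaving that part. In both cases $z^r_{uv}=1$, so $\alpha^r_{uv}=0$. Since $z^u_{uv}=0$ always, only arcs that leave the part of their root contribute to (11).

*Step 2: trees in which one part is split.* Let $S=S_J$, let $p\ne q$ be hubs in $S$, and let $v,w$ be hubs outside $S$. Partition $S$ into $Y\ni p$ and $Z\ni q$. On $V\setminus S$ take a tree with connected parts and no edge in $E(R)$. Add the star on $Y$ with centre $p$, the star on $Z$ with centre $q$, and the edges $pv$ and $qw$. This tree has $s=1$ and $(\zeta,y_F)=(0,0)$. So (11) becomes
$$\sum_{r\in Z}\alpha^r_{pv}+\sum_{r\in Y}\alpha^r_{qw}=1. \tag{12}$$

Moving a node $r\notin\{p,q\}$ between $Y$ and $Z$ shows that $\alpha^r_{pv}=\alpha^r_{qw}$. Every $r\in S$ differs from at least two hubs of $S$. Thus $\alpha^r_{pv}$ has the same value $\rho(r)\ge0$ for all hubs $p\in S\setminus\{r\}$ and all hubs $v\notin S$. By (12), $\rho(S)=1$.

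Let $h_J$ be the total $\rho$-weight of the hubs of $S_J$. For $I\subseteq[k]$ let $\rho_J(I)$ be the weight of the nodes of $S_J$ in the components $F_j$, $j\in I$.

*Step 3: trees containing $F$.* Partition $[k]$ into $I$ and $I'$, and let $J\ne J'$ be members of $\mathcal J$ that each meet both $I$ and $I'$. Let $p\in S_J$ and $p'\in S_{J'}$ be hubs of least weight in their parts. Let $W$ consist of

* the nodes of the components $F_j$, $j\in I$,
* the hub $p$ and the two hubs of $S_{J'}$ other than $p'$,
* the hubs of all further parts whose type meets $I$.

Let $W'$ consist of the nodes of $F_j$, $j\in I'$, and all remaining hubs.

The edges of $F$ together with the edges inside parts induce connected graphs on $W$ and on $W'$. In each of these graphs choose a spanning tree that includes its edges of $F$. Join the two trees by $pp'$. Then attach each of the $b$ remaining components of $(V,F)$ to $p$ by one edge.

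The resulting tree $T$ contains $F$. The multigraph $F/\pi$ has $b+1$ components, and the connected multigraph $T/\pi$ arises from it by adding $b+1$ edges. So $T/\pi$ has cyclomatic number $\nu(\pi)+1$, that is, $s=1$.

The arc $(p,p')$ points to all nodes of $W'$, and $(p',p)$ points to all nodes of $W$. So (11) gives
$$1\ge\rho(S_J\cap W')+\rho(S_{J'}\cap W)\ge\rho_J(I')+\rho_{J'}(I)+\tfrac23(h_J+h_{J'}).$$
Adding the same inequality with $I$ and $I'$ exchanged yields $2\ge2+\frac13(h_J+h_{J'})$. Hence both inequalities are tight, and
$$h_J=h_{J'}=0,\qquad\rho_J(I)=\rho_{J'}(I). \tag{13}$$

*Step 4: the contradiction.* Let $k=4$. Applying (13) to $123$ and $124$, with $I=\{1\}$ and with $I=\{1,3\}$, gives $\rho_{123}(\{3\})=0$. Applying it to $123$ and $34$ with $I=\{3\}$ gives $\rho_{34}(\{3\})=0$ and $h_{34}=0$. By symmetry $\rho_{34}(\{4\})=0$. This contradicts $\rho(S_{34})=1$.

Let $k=3$. By (13) with $I=\{j\}$, all hubs have weight zero, and $\rho_J(\{j\})$ has the same value $a_j$ for all $J\ni j$. Then
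$$a_1+a_2=a_1+a_3=a_2+a_3=a_1+a_2+a_3=1,$$
which is impossible. □

In particular, the smallest monomial without a local description is a matching with four edges.

## 5. Several monomials

We turn to the joint hull of an arbitrary nonempty family $\mathcal F$. Now $R$ denotes the set of all nodes of its monomials. Disjunctive programming [3] describes $P(G,\mathcal F)$ by several copies of $P(G)$. We show that only the sum of the copies has to lie in $P(G)$, while each copy needs (4) only for the roots in $R$. Restricting Martin's variables to few roots is an idea that was used for the linear problem in [1].

**Lemma 12.** *Let $\emptyset\ne R\subseteq V$, and let $x=\sum_s\lambda_sx^s\in P(G)$ be a convex combination. Suppose that each $x^s$ extends to a solution of (4) for all roots in $R$. Then $x=\sum_s\lambda_s\tilde x^s$ for some $\tilde x^s\in P(G)$ that agree with $x^s$ on $E(R)$.*

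**Proof.** Call an edge set *anchored* if each component formed by its edges meets $R$. By Lemma 2, $x^s(X)\le\operatorname{rk}(X)$ for anchored $X$. Put $U:=E\setminus E(R)$ and
$$g_s(X):=\min_{Y\subseteq E(R)}\bigl(\operatorname{rk}(X\cup Y)-x^s(Y)\bigr),\qquad X\subseteq U.$$
As a partial minimum of a submodular function, $g_s$ is submodular.

Every $Y\subseteq E(R)$ is anchored, so $g_s(\emptyset)=0$. Since $G$ is connected, every set $U\cup Y$ is anchored too. Hence $g_s(U)=x^s(U)$, the minimum being attained at $Y=E(R)$.

Split $X\subseteq U$ into the union $X'$ of its components meeting $R$ and the rest $X''$. For $Y\subseteq E(R)$ the set $X'\cup Y$ is anchored and shares no node with $X''$. Thus $g_s(X)\ge x^s(X')+\operatorname{rk}(X'')$, and
$$\sum_s\lambda_sg_s(X)\ge x(X')+\operatorname{rk}(X'')\ge x(X).$$

So the restriction of $x$ to $U$ lies in $B(\sum_s\lambda_sg_s)$. By Lemma 1 it equals $\sum_s\lambda_sb^s$ with $b^s\in B(g_s)$. Let $\tilde x^s$ equal $b^s$ on $U$ and $x^s$ on $E(R)$. By the definition of $g_s$ it satisfies all rank inequalities, and $\tilde x^s(E)=x^s(E)=n-1$. □

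A *case list* for $\mathcal F$ is a list $(A_s,D_s)$, $s\in[N]$, of pairs of disjoint subsets of $E(R)$ with two properties.

* Every spanning tree contains $A_s$ and avoids $D_s$ for some $s$.
* For all $s$ and all $F\in\mathcal F$, we have $F\cap D_s\ne\emptyset$ or $|F\setminus A_s|\le1$.

There is always a case list with $N\le\prod_{F\in\mathcal F}|F|$. For each monomial, distinguish which of its first $|F|-1$ edges is the first one missing, if any, and discard contradictory combinations. If every monomial has at most one edge outside a set $K\subseteq E(R)$, there is also a case list with $N=2^{|K|}$.

**Theorem 13.** *If $\mathcal F$ has a case list of length $N$, then*
$$\operatorname{xc}(P(G))\le\operatorname{xc}(P(G,\mathcal F))\le\operatorname{xc}(P(G))+2N|R|\,m.$$

**Proof.** The first inequality holds because $P(G,\mathcal F)$ projects onto $P(G)$.

For the second take any formulation of $x\in P(G)$. For each $s\in[N]$ introduce $\lambda_s$, $x^s$ and $z^{s,r}$, $r\in R$, subject to (4) with the constant 1 replaced by $\lambda_s$. Require $x^s_e=\lambda_s$ on $A_s$ and $x^s_e=0$ on $D_s$. Put $y^s_F:=0$ if $F$ meets $D_s$. Otherwise put $y^s_F:=\lambda_s$ if $F\subseteq A_s$, and $y^s_F:=x^s_f$ if $F\setminus A_s=\{f\}$. Finally require
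$$\sum_s\lambda_s=1,\qquad x=\sum_sx^s,\qquad y=\sum_sy^s.$$
The only new inequalities are the $2N|R|m$ sign constraints on the $z^{s,r}$. Every spanning tree yields a solution, by giving weight 1 to a case that applies to it.

In any solution $\lambda_s\ge0$, and $\lambda_s=0$ forces $x^s=0$ and $y^s=0$. Apply Lemma 12 to the points $x^s/\lambda_s$ with $\lambda_s>0$. Each $\tilde x^s$ is a convex combination of trees containing $A_s$ and avoiding $D_s$. On these trees every monomial is constant or equals one variable $x_f$ with $f\in E(R)$. Hence $(\tilde x^s,y^s/\lambda_s)\in P(G,\mathcal F)$, and so $(x,y)\in P(G,\mathcal F)$. □

Pelleriti and Pokutta [11] proved $\operatorname{xc}(P(K_n))=\Omega(n^2\log n)$. Together with Theorem 13 this gives the following.

**Corollary 14.** *For families with a bounded number of monomials of bounded degree,*
$$\operatorname{xc}(P(K_n,\mathcal F))=(1+o(1))\operatorname{xc}(P(K_n))\qquad(n\to\infty).$$

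Our last result concerns the polytopes behind the hierarchy of [9]. Fix $k$ with $2\le k\le m$, and take variables $y_F$ for all $F\subseteq E$ with $|F|\le k$, where $y_\emptyset=1$ and $y_{\{e\}}=x_e$. Let $L_k(G)$ be the set of vectors such that, for every set $K$ of $k$ edges, $x$ and the variables of the monomials in $K$ form a point of $P(G,\{F\subseteq K:|F|\ge2\})$. We combine Theorem 5 with the conditioning of Sherali and Adams [15].

**Corollary 15.** *For fixed $k$ there is a system of size $O(m^k)$ whose projection is contained in $L_k(G)$ and contains the points of all spanning trees.*

**Proof.** For disjoint $A,D\subseteq E$ with $|A|+|D|=k-2$ put
$$y^{A,D}_Y:=\sum_{Z\subseteq D}(-1)^{|Z|}\,y_{A\cup Z\cup Y},\qquad Y\subseteq E,\ |Y|\le2.$$
Require that $y^{A,D}$ satisfies the system of Theorem 5 for all pairs, with its own variables $z$ and with the constant 1 replaced by $y^{A,D}_\emptyset$. As $n\le m+1$, the total size is $O(m^k)$. For a tree, $y^{A,D}_Y$ equals $y_Y$ if the tree contains $A$ and avoids $D$, and it is zero otherwise. So the system is valid.

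Consider a solution and a set $K=K'\cup\{e,f\}$ of $k$ edges, where $|K'|=k-2$. Let $A\subseteq K'$ and $D=K'\setminus A$. Then $y^{A,D}_\emptyset\ge0$, and $y^{A,D}=0$ if this number is zero. By Theorem 5, the edge coordinates of $y^{A,D}$ together with $y^{A,D}_{\{e,f\}}$ form a nonnegative combination of trees with total weight $y^{A,D}_\emptyset$. By definition, the edge coordinates equal $y^{A,D}_\emptyset$ on $A$ and 0 on $D$. So these trees meet $K'$ exactly in $A$.

Möbius inversion gives
$$y_{F'\cup Y}=\sum_{A:\,F'\subseteq A\subseteq K'}y_Y^{A,K'\setminus A},\qquad F'\subseteq K',\ |Y|\le2.$$
Hence the sum of these combinations over all $A$ is a convex combination of trees that reproduces $x$ and every $y_F$ with $F\subseteq K$. □

**Remark 16.** For complete graphs the sizes in Theorem 5 and Corollary 15 can be compared with the dimension bound $\operatorname{xc}(P)\ge\dim P$, see [13] for the underlying polyhedral theory. Fix a node $v$. Every forest in $K_n-v$ extends to a spanning tree by edges at $v$ alone. The monomials of these forests, evaluated on these trees, form a triangular matrix with unit diagonal, and they all vanish on the star at $v$. So every polytope containing $P(K_n,\mathcal F)$ has dimension at least the number of forests in $\mathcal F$ that avoid $v$.

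For a family of pairs and a suitable $v$, this number is at least $(1-4/n)|\mathcal F|$. Thus the size in Theorem 5 is optimal up to a constant factor whenever $|\mathcal F|=\Omega(n^3)$. This covers the family of all pairs and the family of all adjacent pairs. In Corollary 15 the number is $\Omega(n^{2k})$, so for complete graphs that bound has the optimal order as well.

## References

[1] M. Aprile, S. Fiorini, T. Huynh, G. Joret, D.R. Wood, Smaller extended formulations for spanning tree polytopes in minor-closed classes and beyond, arXiv:2106.11945, 2021.

[2] A. Assad, W. Xu, The quadratic minimum spanning tree problem, Naval Res. Logist. 39 (1992) 399–417.

[3] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[4] C. Buchheim, L. Klein, Combinatorial optimization with one quadratic term: spanning trees and forests, Discrete Appl. Math. 177 (2014) 34–52.

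[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[6] J. Edmonds, Matroids and the greedy algorithm, Math. Program. 1 (1971) 127–136.

[7] A. Fischer, F. Fischer, Complete description for the spanning tree problem with one linearised quadratic term, Oper. Res. Lett. 41 (2013) 701–705.

[8] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimisation problems with nested non-linear monomials in the objective function, Math. Program. 169 (2018) 417–446.

[9] A. Fischer, F. Fischer, S.T. McCormick, Matroid optimization problems with monotone monomials in the objective, NAM Preprint 2017-6, University of Göttingen, 2017.

[10] R.K. Martin, Using separation algorithms to generate mixed integer model reformulations, Oper. Res. Lett. 10 (1991) 119–128.

[11] N. Pelleriti, S. Pokutta, A superquadratic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834, version of 9 December 2026.

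[12] D.L. Pereira, M. Gendreau, A.S. da Cunha, Lower bounds and exact algorithms for the quadratic minimum spanning tree problem, Comput. Oper. Res. 63 (2015) 149–160.

[13] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[14] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[15] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[16] R. Sotirov, Z. Verchère, The quadratic minimum spanning tree problem: lower bounds via extended formulations, Vietnam J. Math. 53 (2025) 699–720.
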